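# Which Eigenvector Does the Krasulina Estimator Choose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krasulina's scheme estimates an eigenvector for the smallest eigenvalue of a covariance matrix from a stream of data. We ask which eigenvector it returns when this eigenvalue is repeated. For irreducible data with four moments, we show that the scheme forgets any starting point exponentially fast in the sum of the squared learning rates, up to an error that vanishes with the rates. Its limit law is determined by the fourth moments inside the eigenspace. For a double eigenvalue, this law is exactly the limit law of offline PCA. The identity fails for Oja's scheme unless the fourth moments are isotropic, and it can fail for every higher multiplicity. Finally, with learning rates of order $n^{-\alpha}$, the critical exponent for almost sure convergence is $1/2$ for irreducible data. It can drop to $2/5$ when the data in a two-dimensional eigenspace lie on two orthogonal lines.

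*Keywords:* PCA, online updating, repeated eigenvalue, diffusion limit, learning rate.

## 1. Introduction

Principal component analysis (PCA) describes a distribution through the eigenvectors of its covariance matrix. Let $X,X_1,X_2,\dots$ be i.i.d. centered vectors in $\mathbb R^d$ with covariance $\Sigma$, and write $A=XX^T$ and $A_n=X_nX_n^T$. The offline method diagonalizes $\hat\Sigma_n=n^{-1}\sum_{i\le n}A_i$. Online methods store a single vector. For the smallest eigenvalue, Krasulina [13] proposed

$$V_n=V_{n-1}-\gamma_n\Big(A_nV_{n-1}-\frac{\langle A_nV_{n-1},V_{n-1}\rangle}{\|V_{n-1}\|^2}V_{n-1}\Big),\qquad u_n=\frac{V_n}{\|V_n\|},\tag{1.1}$$

where $V_0\ne0$ and the learning rates $\gamma_n>0$ are deterministic. The corresponding scheme of Oja and Karhunen [19] is

$$u_n=\frac{u_{n-1}-\gamma_nA_nu_{n-1}}{\|u_{n-1}-\gamma_nA_nu_{n-1}\|},\tag{1.2}$$

with $u_n=u_{n-1}$ if the denominator vanishes. The two updates differ by terms of order $\gamma_n^2$ and are often treated together [3].

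Chen [6] studies the convergence of (1.1) when the smallest eigenvalue is simple. This is a real restriction, because in models of a low-rank signal in white noise the smallest eigenvalue is repeated. For the test matrix $\mathrm{diag}(1,0.9,\dots,0.9)$ of [6], it has multiplicity nine. We assume instead that the eigenvalues of $\Sigma$ satisfy

$$\lambda=\lambda_1=\dots=\lambda_k<\lambda_{k+1}\le\dots\le\lambda_d,\qquad 2\le k\le d.$$

Every unit vector in the eigenspace of $\lambda$ is then a correct answer. Which one does the scheme choose?

In the offline setting the answer is classical. The sample eigenvector converges in law to an eigenvector of a Gaussian matrix [2, 7].

In the online setting, the rates in [3, 11, 21] need a gap after the eigenvalues being estimated. The gap-free bounds in [1, 8] control the distance to a spectral subspace and do not describe the position inside it. Tadić [23] proves convergence of stochastic gradient methods to a single point when minima are not isolated, without identifying the law of that point. Diffusion approximations for Oja's scheme with a constant rate appear in [15, 18].

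The closest work concerns stochastic gradient descent near a manifold of minima. Building on Katzenberger [12], Li, Wang and Arora [16] obtain a diffusion on that manifold for a constant rate $\gamma\to0$, over $O(\gamma^{-2})$ steps, from a start in the basin of attraction. Li, Wang and Yu [17] study the mixing of such limits for scale-invariant losses.

Our diffusion is of this kind. We prove a quantitative approximation that holds at all times, for arbitrary learning rates and from every start, including wrong eigenvectors. It needs only the moment assumption $\mathbb E\|A\|^2<\infty$ of [6]. We then compare the limit law with the offline law, and find the exponent $2/5$ in the degenerate case.

**Notations:** $E$ is the eigenspace of $\lambda$, $P$ is the orthogonal projection onto $E$, and $Y=PX$. We set $g=\lambda_{k+1}-\lambda$, or $g=1$ if $k=d$. The unit spheres of $\mathbb R^d$ and $E$ are $S$ and $S_E$. On a sphere, $\nabla$ and $\operatorname{Hess}$ are the Riemannian gradient and Hessian. For a matrix $M$ and a unit vector $u$,

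$$q_M(u)=\langle Mu,u\rangle,\qquad \xi_M(u)=Mu-q_M(u)u.$$

We write $t_n=\sum_{i\le n}\gamma_i$, $\tau_n=\sum_{i\le n}\gamma_i^2$ and $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Positive constants $c,C$ may change from line to line. They may depend on the law of $X$ and on fixed test functions and thresholds, but not on $n$, the start or the learning rates.

## 2. Main Results

We use three assumptions.

- **(A1)** $\mathbb E\|X\|^4<\infty$.
- **(A2)** $Y\neq0$ almost surely.
- **(A3)** $Y$ is *irreducible*: no subspace $\{0\}\ne F\subsetneq E$ satisfies $\mathbb P(Y\in F\cup F^\perp)=1$.

The last two hold whenever $X$ has a density. Put $B=YY^T$ and $m(w)=\mathbb E\langle Y,w\rangle^4$, and define two operators on $S_E$:

$$L_Kf=\tfrac12\,\mathbb E\operatorname{Hess}f[\xi_B,\xi_B],\qquad L_Of=L_Kf-\tfrac14\langle\nabla m,\nabla f\rangle.\tag{2.1}$$

Both depend only on the fourth moments of $Y$. Let $\omega(\gamma)=\mathbb E[\|A\|^2\min(1,\gamma\|A\|)]$. Under (A1), $\omega(\gamma)\to0$ as $\gamma\to0$. If $X$ has six moments, then $\omega(\gamma)=O(\gamma)$.

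**Theorem 2.1.** *Assume (A1)–(A3). The diffusions generated by $L_K$ and $L_O$ have unique invariant probability measures $\nu_K$ and $\nu_O$, with smooth, positive, even densities. For every smooth $f$ on $S$ there are $c,C$ such that, for every start, all learning rates and every $n$, the scheme (1.1) satisfies*

$$|\mathbb Ef(u_n)-\nu_K(f)|\le C\Big(\sqrt{\omega(\bar\gamma)}+e^{-c\tau_n}\Big),\qquad\bar\gamma=\max_{i\le n}\gamma_i.\tag{2.2}$$

*The same holds for (1.2) with $\nu_O$. If (A1) and (A2) hold but (A3) fails, then no probability measure has this property.*

**Corollary 2.2.** *Assume (A1)–(A3), $\gamma_n\to0$ and $\sum\gamma_n=\infty$, and run (1.1) from any start.*

1. *If $\sum\gamma_n^2<\infty$, then $u_n$ converges a.s. to some $u_\infty\in S_E$. For $\gamma_n=\gamma_1/n$, the law of $u_\infty$ tends to $\nu_K$ as $\gamma_1\to\infty$. If $PV_0\ne0$, it tends to the point mass at $PV_0/\|PV_0\|$ as $\gamma_1\to0$.*
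2. *If $\sum\gamma_n^2=\infty$, then $u_n$ converges in law to $\nu_K$, and almost surely $\tau_n^{-1}\sum_{i\le n}\gamma_i^2\delta_{u_i}\to\nu_K$ weakly. In particular, almost surely every point of $S_E$ is a limit point of $u_n$.*

Next we compare with the offline method. Let $v_n$ be a unit eigenvector for the smallest eigenvalue of $\hat\Sigma_n$, with an independent random sign. Let $G$ be the centered Gaussian symmetric matrix on $E$ with the same covariance as $B$. If the smallest eigenvalue of $G$ is a.s. simple, then $v_n$ converges in law to the corresponding eigenvector of $G$, again with a random sign. We call this law $\nu_{\rm off}$.

**Theorem 2.3.** *Assume (A1)–(A3) and $k=2$. Then*

$$\nu_K=\nu_{\rm off}.$$

*With $w=(\cos\phi,\sin\phi)$ and $w^\perp=(-\sin\phi,\cos\phi)$, this law has density proportional to $1/\mathbb E[\langle Y,w\rangle^2\langle Y,w^\perp\rangle^2]$. If $\gamma_n=\gamma_1n^{-\alpha}$ with $0<\alpha<1/2$, then $(u_n,v_n)$ converges in law to $\nu_K\otimes\nu_K$.*

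*Now let $X\in\mathbb C^d$ and $A=XX^*$, with $E$ of complex dimension two. Assume (A1), (A2), and that the traceless part of $YY^*$ has nonsingular covariance. Then (2.2) still holds for a measure $\nu_K$ on $S_E$, and the law of $ww^*$ under $\nu_K$ is the limit law of $v_nv_n^*$.*

For these learning rates, the online and offline estimators computed from the same data are therefore asymptotically independent copies of each other. The next result shows that this is special to Krasulina's update and to multiplicity two.

**Theorem 2.4.** *Assume (A1)–(A3).*

1. *For every $k\ge2$, $\nu_O=\nu_K$ if and only if $m$ is constant on $S_E$. Both laws are then uniform.*
2. *For $k\ge3$, $\nu_K$ is uniform only if $m$ is constant on $S_E$.*
3. *For every $k\ge3$ there are distributions for which $\nu_K$, $\nu_O$ and $\nu_{\rm off}$ are pairwise distinct.*

For $k=2$, (A3) fails exactly when $Y$ lies on two orthogonal lines. A different threshold then appears.

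**Theorem 2.5.** *Let $k=2<d$, let $X$ be bounded, and assume (A2). Suppose that $Y_1Y_2=0$ a.s. in an orthonormal basis $e_1,e_2$ of $E$. With $Z=X-Y$, suppose that $\mathbb E[Y_j^2ZZ^T]$ is positive definite on $E^\perp$ for $j=1,2$. Run (1.1) from any start with $\gamma_n=\gamma_1n^{-\alpha}$.*

1. *If $2/5<\alpha\le1/2$, then $u_n$ converges a.s. to one of $\pm e_1,\pm e_2$.*
2. *If $0<\alpha\le2/5$, then almost surely $u_n$ does not converge.*

For example, $Y$ may be uniform on $\{\pm e_1,\pm e_2\}$, with $Z$ independent and uniform on $\{\pm e_3\}$. In the first regime the scheme finds one of the two lines, although $\Sigma$ does not distinguish them from the other lines in $E$.

If $\Sigma$ is nonsingular, the results also apply to a repeated largest eigenvalue, with the sign of the update reversed. Replacing $A$ by $-A$ does not change (2.1).

## 3. Proof of the Theorems

We rely on two known results.

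**Lemma 3.1** (Robbins and Siegmund [22]). *Let $U_n,a_n\ge0$ be adapted, and let $b_n\ge0$ be deterministic and summable. If $\mathbb E[U_{n+1}|\mathcal F_n]\le U_n-a_n+b_n$, then a.s. $U_n$ converges and $\sum a_n<\infty$.*

**Lemma 3.2** (Hörmander [9], Bony [4]; see also [10]). *Let $W_0,\dots,W_N$ be smooth vector fields on a compact connected manifold. Suppose that $W_1,\dots,W_N$ and their iterated brackets span every tangent space. Then the diffusion generated by $\frac12\sum_{j\ge1}W_j^2+W_0$ has a smooth, strictly positive transition density at positive times.*

To cover complex data as well, we prove (2.2) for i.i.d. real symmetric matrices $A_n$ with mean $\Sigma$. Here $B$ is the restriction of $PAP$ to $E$, and we assume:

- **(H1)** $\mathbb E\|A\|^2<\infty$.
- **(H2)** $\mathbb E\|PAu\|^2>0$ for every unit vector $u\perp E$.
- **(H3)** The Lie algebra $\mathfrak g$ generated by $I$ and the support of $B$ satisfies $\mathfrak gw=E$ for every $w\in S_E$.

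**Lemma 3.3.** *For $A=XX^T$, (A1)–(A3) imply (H1)–(H3).*

*Proof.* (H1) is (A1). For a unit vector $u\perp E$ we have $\|PAu\|^2=\|Y\|^2\langle X,u\rangle^2$ and $\mathbb E\langle X,u\rangle^2>0$. So (A2) gives (H2).

For a subspace $F$, let $\mathfrak{gl}(F)$ be the span of the matrices $ab^T$ with $a,b\in F$. Then $\mathfrak{gl}(F)\subset\mathfrak g$ when $F$ is the line through a nonzero point of the support of $Y$.

Suppose that $\mathfrak{gl}(F)\subset\mathfrak g$ and $\{0\}\ne F\ne E$. By (A3), the support contains a point $y=a+b$ with $a\in F$ and $b\perp F$ both nonzero. If $P_F$ is the projection onto $F$, then

$$[P_F,yy^T]=ab^T-ba^T,\qquad[P_F,ab^T-ba^T]=ab^T+ba^T.$$

Thus $\mathfrak g$ contains $ab^T$ and $ba^T$, and hence $bb^T$. For $v\in F$ it also contains $[va^T,ab^T]=\|a\|^2vb^T$ and $[ba^T,av^T]=\|a\|^2bv^T$. So $\mathfrak{gl}(F+\mathbb Rb)\subset\mathfrak g$. By induction, $\mathfrak g=\mathfrak{gl}(E)$. ∎

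Put $\iota=0$ for (1.1) and $\iota=1$ for (1.2). For functions $F$ on $S$, define

$$\bar LF=\mathbb E\big[\tfrac12\operatorname{Hess}F[\xi_A,\xi_A]-\iota\,q_A\langle\nabla F,\xi_A\rangle\big].$$

Let $L$ be the same operator on $S_E$ with $B$ in place of $A$, and let $Q_t$ be its semigroup. For $B=YY^T$ we have $\mathbb E[q_B\xi_B]=\frac14\nabla m$, so $L$ is $L_K$ or $L_O$.

**Lemma 3.4.** *$Q_t$ has a unique invariant probability measure $\nu$. Its density is smooth, positive and even. For smooth $f$, $\|Q_tf-\nu(f)\|_{C^4}\le Ce^{-ct}$.*

*Proof.* Write the covariance of $B$ as $\sum_jH_j\otimes H_j$, where the symmetric matrices $H_j$ span the same space as the support of $B-\lambda I$. The map $M\mapsto\xi_M$ is linear and $\xi_I=0$. Hence

$$L=\tfrac12\sum_jW_j^2+W_0,\qquad W_j=\xi_{H_j},\qquad W_0=-\tfrac12\sum_j\nabla_{W_j}W_j-\iota\,\mathbb E[q_B\xi_B].$$

The field $\xi_M$ generates the action of $e^{tM}$ on the sphere, so $[\xi_M,\xi_N]=-\xi_{[M,N]}$. By (H3), Lemma 3.2 applies.

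The density at time 1 is bounded below. Doeblin's theorem then gives uniqueness and exponential convergence in the supremum norm. The density of $\nu=\nu Q_1$ is smooth and positive, and it is even by uniqueness. For $t\ge1$, the $C^4$ bound follows from $Q_t=Q_1Q_{t-1}$ and the smoothness of the kernel. For $t\le1$, it follows from the smoothness of the coefficients. ∎

Now we turn to the discrete scheme. Let $u'$ be the result of one step from $u$ with rate $\gamma$.

**Lemma 3.5.** *For $F\in C^3(S)$,*

$$\big|\mathbb EF(u')-F(u)+\gamma\langle\nabla F(u),\Sigma u\rangle-\gamma^2\bar LF(u)\big|\le C\gamma^2\omega(\gamma)\|F\|_{C^3},$$

*where $C$ does not depend on $F$.*

*Proof.* Suppose first that $\gamma\|A\|\le1/2$. Then $u'$ is the normalization of $u-h\xi_A$, where $h=\gamma/(1-\iota\gamma q_A)$. So $u'$ lies at distance $\arctan(h\|\xi_A\|)$ from $u$ along the great circle with direction $-\xi_A$. Taylor's formula gives

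$$F(u')=F(u)-(\gamma+\iota\gamma^2q_A)\langle\nabla F,\xi_A\rangle+\tfrac12\gamma^2\operatorname{Hess}F[\xi_A,\xi_A]+O(\gamma^3\|A\|^3\|F\|_{C^3}).$$

If $\gamma\|A\|>1/2$, then $F(u')$ and each explicit term on the right are $O(\gamma^2\|A\|^2\|F\|_{C^3})$. Taking expectations proves the lemma. ∎

Let $p(u)=\|Pu\|^2$, $p_n=p(u_n)$ and $\mu(u)=\langle\Sigma u,u\rangle$. Since $\nabla p=2(Pu-pu)$,

$$-\langle\nabla p,\Sigma u\rangle=2p(\mu-\lambda)\ge2gp(1-p).\tag{3.1}$$

The bound (2.2) is trivial when $\bar\gamma$ is bounded away from zero. In the next two lemmas we therefore take $\bar\gamma\le1$ sufficiently small. We also use that $\gamma\le C\omega(\gamma)$ for $\gamma\le1$.

**Lemma 3.6.** *There are $a>0$ and $\delta_0\in(0,1/2]$ such that, for small $\gamma$,*

$$\mathbb Ep(u')-p(u)\ge a\gamma^2\quad\text{whenever }p(u)\le\delta_0.\tag{3.2}$$

*The time $T=\min\{i:p_i\ge\delta_0\}$ satisfies $\mathbb P(T>n)\le Ce^{-c\tau_n}$.*

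*Proof.* Where $p=0$, we have $\nabla p=0$ and $\bar Lp=\mathbb E\|PAu\|^2>0$. By compactness, $\bar Lp\ge2a$ on some set $\{p\le\delta_0\}$. Lemma 3.5 and (3.1) now give (3.2).

Optional stopping yields $1\ge a\tau_n\mathbb P(T>n)$, for any start. Apply this on consecutive blocks over which $\tau$ increases by an amount in $[2/a,2/a+1]$. Each block halves the probability that $T$ has not occurred. ∎

For $p(u)>0$, write $w(u)=Pu/\|Pu\|$. The next lemma compares $w(u_n)$ with the diffusion, using the backward equation as in [24].

**Lemma 3.7.** *Fix $\delta\in(0,1/2]$ and a smooth $f$ on $S$. Suppose that $p_0\ge\delta$, and let $\zeta=\min\{i:p_i<\delta/2\}$. Then*

$$\mathbb P(\zeta\le n)\le C\sum_{i\le n}\gamma_i^2\omega(\gamma_i),\tag{3.3}$$

$$|\mathbb Ef(u_n)-Q_{\tau_n}f(w(u_0))|\le C\Big(\tau_n\omega(\bar\gamma)+\sqrt{\omega(\bar\gamma)}+e^{-ct_n}\Big).\tag{3.4}$$

*Without (H3), the same bounds hold with $C$ depending on an upper bound for $\tau_n$.*

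*Proof.* Put $x=(\delta-p)_+$ and $F=x^4$. Then $F\in C^3$ and $\bar LF\le Cx^2$. By Lemma 3.5 and (3.1), on $\{p\ge\delta/2\}$,

$$\mathbb EF(u')-F(u)\le-c\gamma x^3+C\gamma^2x^2+C\gamma^2\omega(\gamma)\le C\gamma^2\omega(\gamma).$$

The last step uses that the first two terms sum to at most $C\gamma^4$. Since $F(u_0)=0$ and $F(u_\zeta)\ge(\delta/2)^4$, optional stopping gives (3.3).

Next let $\epsilon_i=\mathbb E[1-p_i;\zeta>i]$. Lemma 3.5 and (3.1) give $\epsilon_i\le(1-g\delta\gamma_i)\epsilon_{i-1}+C\gamma_i^2$. By induction,

$$\epsilon_i\le e^{-g\delta t_i}+C\bar\gamma.\tag{3.5}$$

Subtracting a constant, assume $\nu(f)=0$. Take a smooth function $\chi$ that vanishes near $0$ and equals $1$ on $[\delta/4,1]$. Set $F_t(u)=\chi(p(u))\,Q_tf(w(u))$. By Lemma 3.4, $\|F_t\|_{C^3}\le Ce^{-ct}$. We use two properties of $F_t$ on $\{p\ge\delta/2\}$.

First, $\langle\nabla F_t,\Sigma u\rangle=0$. Indeed, $P\xi_\Sigma(u)=(\lambda-\mu)Pu$, so the flow of $\xi_\Sigma$ does not change $w(u)$.

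Second, for $u\in S_E$ we have $P(u-h\xi_A)=u-h\xi_B$ and $q_A=q_B$. Differentiating in $h$ shows that $\bar LF_t=LQ_tf$ on $S_E$. Since $\|u-w(u)\|^2\le2(1-p)$, it follows that

$$|\bar LF_t(u)-LQ_tf(w(u))|\le Ce^{-ct}\sqrt{1-p(u)}.$$

We also have $Q_{t+\gamma^2}f=Q_tf+\gamma^2LQ_tf+O(\gamma^4e^{-ct})$. Apply Lemma 3.5 to the increments of $M_i=F_{\tau_n-\tau_i}(u_i)$:

$$|\mathbb EM_{n\wedge\zeta}-M_0|\le C\sum_{i\le n}\gamma_i^2e^{-c(\tau_n-\tau_i)}\big(\omega(\bar\gamma)+\sqrt{\epsilon_{i-1}}\big)\le C\sqrt{\omega(\bar\gamma)}.$$

The last step uses (3.5), together with $\sum\gamma_i^2e^{-c(\tau_n-\tau_i)}\le C$ and $\sum\gamma_i^2e^{-ct_{i-1}}\le C\bar\gamma$.

Finally, $\mathbb E|M_{n\wedge\zeta}-f(u_n)|\le C\sqrt{\epsilon_n}+C\,\mathbb P(\zeta\le n)$, and (3.4) follows. Without (H3), use instead that $\|Q_tf\|_{C^4}$ is bounded on bounded time intervals. ∎

*Proof of Theorem 2.1.* Write $\omega=\omega(\bar\gamma)$. We may assume that $4\le\tau_n\le\omega^{-1/2}+1$. For smaller $\tau_n$ the claim is trivial. For larger $\tau_n$, condition on $\mathcal F_j$ with $\tau_n-\tau_j\in[\omega^{-1/2},\omega^{-1/2}+1]$, and use $e^{-c/\sqrt\omega}\le C\sqrt\omega$.

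Let $l$ be the first index with $\tau_l\ge\tau_n/2$. By Lemma 3.6, $\mathbb P(T>l)\le Ce^{-c\tau_n}$. On $\{T\le l\}$ we have $t_n-t_T\ge\tau_n-\tau_T\ge\tau_n/4$. Applying (3.4) from time $T$, and then Lemma 3.4, gives (2.2).

Suppose now that a subspace $F$ violates (A3). Then $B$ preserves $F$ and $E\cap F^\perp$. All the fields $W_j$ are tangent to the unit spheres of these subspaces, so the diffusion preserves both spheres. Take $f(u)=\|P_Fu\|^2$ and a constant rate $\gamma\to0$, with $\tau_n\to\tau>0$. By Lemma 3.7, $\mathbb Ef(u_n)$ tends to $1$ or $0$ according to the sphere in which we start. For large $\tau$ this contradicts (2.2), whatever the measure. ∎

*Proof of Corollary 2.2.* (1) As in [6, 13], $\|V_n\|$ is nondecreasing, and

$$\mathbb E\|V_n\|^2\le\|V_0\|^2\prod_{i\le n}(1+\gamma_i^2\mathbb E\|A\|^2).$$

So $\|V_n\|$ has a finite limit. Put $\Pi_n=\prod_{i\le n}(1+\gamma_i(\mu(u_{i-1})-\lambda))\ge1$. Then $M_n=PV_n/\Pi_n$ is a martingale, and

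$$\mathbb E\|M_n-M_{n-1}\|^2\le\gamma_n^2\,\mathbb E\|V_{n-1}\|^2\,\mathbb E\|A\|^2.$$

Hence $M_n$ converges a.s. and in $L^2$.

Apply Lemma 3.1 to $1-p_n$, using Lemma 3.5 and (3.1). It shows that $p_n$ converges and that $\sum\gamma_{n+1}p_n(\mu(u_n)-\lambda)<\infty$. Therefore $p_\infty\in\{0,1\}$. If $p_\infty=1$, then $\Pi_\infty<\infty$, so $V_n$ converges to a nonzero vector of $E$. If $p_\infty=0$, then $M_\infty=0$.

We exclude the second case in two stages, following Pemantle [20]. Let $R_j=\sum_{i>j}\gamma_i^2$, with $j$ large. Restart the scheme at time $j$ from $u_j$. The resulting martingale limit has conditional mean $Pu_j$ and conditional second moment at most $p_j+CR_j$. By the Cauchy–Schwarz inequality,

$$\mathbb P(p_\infty=1\mid\mathcal F_j)\ge\frac{p_j}{p_j+CR_j}.\tag{3.6}$$

Now let $\rho=\min\{i\ge j:p_i\ge aR_j/4\}$ and $\beta=\mathbb P(\rho<\infty|\mathcal F_j)$. We have $\sqrt{p_i}\le\sqrt{p_{i-1}}+\gamma_i\|A_i\|$. So on $\{j<\rho<\infty\}$,

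$$p_\rho\le R_j(a/2+2U_j),\qquad U_j=R_j^{-1}\sum_{i>j}\gamma_i^2\|A_i\|^2.$$

On $\{\rho>j\}$, optional stopping in (3.2) therefore gives

$$a(1-\beta)\le a/2+2\,\mathbb E[U_j;\rho<\infty\mid\mathcal F_j].$$

Each $U_j$ is independent of $\mathcal F_j$ and is a convex combination of copies of $\|A\|^2$. The family $(U_j)$ is thus uniformly integrable, which forces $\beta\ge c$. Applying (3.6) at time $\rho$ gives $\mathbb P(p_\infty=1|\mathcal F_j)\ge c$ for all large $j$. By Lévy's zero-one law, $p_\infty=1$ a.s.

Let $\gamma_n=\gamma_1/n$ and fix $\varepsilon>0$. After time $j=\lceil\gamma_1/\varepsilon\rceil$ all rates are at most $\varepsilon$, while $R_j\ge\gamma_1^2/(j+1)\to\infty$ as $\gamma_1\to\infty$. Apply (2.2) from time $j$. Then let $n\to\infty$, $\gamma_1\to\infty$ and $\varepsilon\to0$, in this order. The limit as $\gamma_1\to0$ follows from (3.4), because $\tau_\infty\to0$.

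(2) For convergence in law, apply (2.2) from time $j$, and let $n\to\infty$ and then $j\to\infty$.

For the weighted empirical measure (compare [14]), fix a smooth $f$ with $\nu_K(f)=0$ and $\varepsilon>0$. Cut time into blocks over which $\tau$ increases by an amount in $[\ell,\ell+1]$, discarding finitely many initial steps. Let $D_j$ be the sum of $\gamma_i^2f(u_i)$ over block $j$. If $\ell$ and $j$ are large, (2.2) bounds the conditional mean of $D_j$, given the past up to the end of block $j-2$, by $\varepsilon\ell$ in absolute value. Apply the strong law for bounded martingale differences to even and odd $j$ separately. This gives

$$\limsup_n\ \tau_n^{-1}\Big|\sum_{i\le n}\gamma_i^2f(u_i)\Big|\le\varepsilon\quad\text{a.s.}$$

A countable dense family of test functions finishes the proof. ∎

*Proof of Theorem 2.3.* We first recall why $v_n$ has the stated limit, for any $k$. Let $\hat\lambda$ be the smallest eigenvalue of $\hat\Sigma_n$, and let $G_n=\sqrt n\,P(\hat\Sigma_n-\Sigma)P$ on $E$. Then $G_n\to G$ in law. The eigenvalue equation gives $\|v_n-Pv_n\|=O_{\mathbb P}(n^{-1/2})$ and

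$$G_nPv_n=\sqrt n(\hat\lambda-\lambda)Pv_n+o_{\mathbb P}(1).$$

The variational principle gives $\sqrt n(\hat\lambda-\lambda)\le\lambda_{\min}(G_n)$. So if $\lambda_{\min}(G)$ is a.s. simple, then $v_n$ is within $o_{\mathbb P}(1)$ of the bottom eigenvector of $G_n$, up to sign or phase.

Now let $k=2$. Let $\sigma_1,\dots,\sigma_r$ be the Pauli matrices: the two real ones for real data ($r=2$), and all three for complex data ($r=3$). Write

$$B=b_0I+\sum_jb_j\sigma_j,\qquad\Gamma=\mathbb E[bb^T],\qquad z(w)=(\langle\sigma_jw,w\rangle)_{j\le r},$$

where $b=(b_1,\dots,b_r)$ is centered. The unit vector $z(w)$ determines the projector onto $w$.

In the real case, $\langle Y,w\rangle\langle Y,w^\perp\rangle=\langle b,z(w)^\perp\rangle$ up to sign, so (A3) says that $\Gamma$ is nonsingular. In the complex case this is assumed, and we identify $\mathbb C^d$ with $\mathbb R^{2d}$. Then (H1) and (H2) follow as in Lemma 3.3, and (H3) holds because $\mathfrak g\supset\mathfrak{sl}_2(\mathbb C)$. So (2.2) holds in both cases.

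The traceless part of $G$ is $\sum_jN_j\sigma_j$ with $N\sim\mathcal N(0,\Gamma)$. Its bottom eigenvector has $z=-N/\|N\|$. It remains to show that $z(w)$ has the same law under $\nu_K$.

Put $b_\perp=b-\langle b,z\rangle z$ and $\xi=\xi_B(w)$. The $\sigma_j$ anticommute, square to $I$ and are traceless. For the real inner product this gives $\langle\sigma_jw,\xi\rangle=(b_\perp)_j$ and $\langle\sigma_j\xi,\xi\rangle=-\|\xi\|^2z_j$. Hence

$$z\Big(\frac{w-h\xi}{\|w-h\xi\|}\Big)=\frac{(1-h^2\|\xi\|^2)z-2hb_\perp}{1+h^2\|\xi\|^2}.$$

Differentiating twice in $h$ gives $L_K(f\circ z)=2(\mathcal Af)\circ z$, where $\mathcal Af=\mathbb E\operatorname{Hess}f[b_\perp,b_\perp]$. The operator $\mathcal A$ is elliptic on a connected sphere. So exactly one probability measure annihilates its range, namely the image of $\nu_K$ under $z$.

Extend $f$ to $\mathbb R^r\setminus\{0\}$ as a homogeneous function of degree zero, and let $D$ denote the Euclidean derivative. Euler's identity gives $\langle x,Df(x)\rangle=0$ and $D^2f(x)x=-Df(x)$. Therefore

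$$\mathcal Af(x/\|x\|)=\|x\|^2\operatorname{tr}(\Gamma D^2f)+2\langle\Gamma x,Df\rangle=\operatorname{div}\big(\|x\|^2\,\Gamma Df(x)\big).$$

The field inside the divergence is Lipschitz. Gaussian integration by parts gives

$$\mathbb E\,\mathcal Af(N/\|N\|)=\mathbb E\big[\|N\|^2\langle N,Df(N)\rangle\big]=0.$$

Since $N$ is symmetric, the two laws of $z$ agree. In the real case both laws of $w$ are even, so $\nu_K=\nu_{\rm off}$. The density follows from

$$L_K=\tfrac12\,\mathbb E[\langle Y,w\rangle^2\langle Y,w^\perp\rangle^2]\,\partial_\phi^2.$$

For the joint limit, take $j=n-\lceil n^{\alpha+1/2}\rceil$. Then $G_n-G_j\to0$ in probability and $\tau_n-\tau_j\to\infty$. Applying (2.2) conditionally on $\mathcal F_j$ gives asymptotic independence. ∎

*Proof of Theorem 2.4.* (1) If $\nu_K=\nu_O$, then

$$0=\nu_K(L_Km-L_Om)=\tfrac14\nu_K(\|\nabla m\|^2).$$

Since $\nu_K$ has full support, $m$ is constant. Conversely, if $m$ is constant, then the fourth moments are rotation invariant. In that case $L_K=L_O$ is a multiple of the Laplacian.

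(2) The uniform measure is invariant if and only if $L_K^*1=0$. Put $q=\langle Y,w\rangle^2$ and $R=\|Y\|^2$, so that $\xi_B=\frac12\nabla q$. The sphere $S_E$ has Ricci curvature $k-2$, and two integrations by parts give

$$8L_K^*1=\mathbb E\big[(\Delta q)^2+2\langle\nabla q,\nabla\Delta q\rangle+\|\operatorname{Hess}q\|_F^2+(k-2)\|\nabla q\|^2\big].$$

Let $Y_\perp$ be the tangential part of $Y$. Then $\operatorname{Hess}q=2(Y_\perp Y_\perp^T-qI)$, $\Delta q=2(R-kq)$ and $\|\nabla q\|^2=4q(R-q)$. Hence

$$2L_K^*1=\mathbb E\big[2R^2-(5k+6)qR+(k+2)^2q^2\big].$$

Decompose $m=h_4+h_2+h_0$ into spherical harmonics. The Euclidean Laplacian of the quartic form $m$ is $12\,\mathbb E[qR]$. So $\mathbb E[qR]$ equals $\frac{k+4}6h_2$ plus a constant. Since $L_K^*1$ has mean zero,

$$2L_K^*1=(k+2)^2h_4+\frac{k(k-2)}6h_2.$$

For $k\ge3$ this vanishes only if $h_4=h_2=0$.

Part (3) is proved in Section 4. ∎

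In Theorem 2.5, the noise within $E$ vanishes on the two lines. This makes them attracting, a mechanism called stochastic collapse in [5]. However, $u_n$ stays at a distance of order $\sqrt{\gamma_n}$ from $E$, which restores a little noise. We measure this effect with perturbed Lyapunov functions.

*Proof of Theorem 2.5.* Since $X$ is bounded, $\omega(\gamma)=O(\gamma)$. Lemmas 3.5 and 3.6 and the bound (3.3) do not use (H3). Throughout, $n$ is large, $\gamma=\gamma_{n+1}$, and $\mathcal D$ denotes the conditional mean increment from time $n$ to time $n+1$.

*Step 1: increments on $\{p\ge\delta_0/2\}$.* Put $r=1-p$ and $x=r/\gamma$. Write $w(u)=(\cos\phi,\sin\phi)$, and let $s$ be the distance from $\phi$ to $\frac\pi2\mathbb Z$. With $y=\langle X,u\rangle$, projecting (1.1) onto $E$ shows that the increment $\Delta\phi$ satisfies

$$\tan\Delta\phi=-\frac{\gamma\eta}{1+\gamma\beta},\qquad\eta=\frac{y\langle Y,w^\perp\rangle}{\sqrt p},\qquad\beta=y^2-\frac{y\langle Y,w\rangle}{\sqrt p}=O(\sqrt r).$$

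Here $\mathbb E\eta=0$. Since $Y_1Y_2=0$, we have $|\eta|\le C(s+\sqrt r)$. With $z=\langle Z,u\rangle/\sqrt p$, we also have

$$\mathbb E\eta^2=\sin^2\phi\;\mathbb E[Y_1^2(Y_1\cos\phi+z)^2]+\cos^2\phi\;\mathbb E[Y_2^2(Y_2\sin\phi+z)^2].$$

For $|\phi|\le\pi/4$ and small $r$, the first term is at least $cs^2$. The second is nonnegative and at least $cr-Cs^2$. The other quadrants are symmetric. Therefore

$$|\mathcal D\phi|\le C\gamma^2(s+\sqrt r)(\sqrt r+\gamma),\qquad c\gamma^2(s^2+r)\le\mathbb E[(\Delta\phi)^2|\mathcal F_n]\le C\gamma^2(s^2+r),\tag{3.7}$$

where the lower bound holds for small $r$.

Since $\bar L(r^2)\le Cr$, Lemma 3.5 and (3.1) give

$$\mathcal D(r^2)\le-c\gamma r^2+C\gamma^3.\tag{3.8}$$

Put $K=\gamma^{1/2}r$ and $K'=\gamma^{-1/2}r^2$. Using Lemma 3.5, (3.1), (3.8) and $\gamma_{n+2}/\gamma_{n+1}=1+o(\gamma)$, we get

$$\mathcal DK\le\gamma^{5/2}(C-cx),\qquad\mathcal DK'\le\gamma^{5/2}(C-cx^2).\tag{3.9}$$

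Moreover, $\bar Lr(\pm e_j)=\mathbb E[Y_j^2\|Z\|^2]>0$ and $\mu-\lambda\le Cr$. So near $\pm e_j$,

$$\mathcal DK\ge\gamma^{5/2}(c-Cx).\tag{3.10}$$

*Step 2: only $\pm e_1,\pm e_2$ can be limits.* Suppose that a process is bounded above until $u_n$ leaves a set $U$. Suppose also that its drift in $U$ is at least a deterministic sequence with divergent sum. Optional stopping then shows that almost surely $u_n$ does not eventually stay in $U$.

Near a point with $p<1$, the process $p_n$ has drift at least $c\gamma^2$, by (3.1) and (3.2). Near a point of $S_E$ with angle $\phi_0\notin\frac\pi2\mathbb Z$, the same holds for $(\phi-\phi_0)^2$, by (3.7). Since $\sum\gamma_n^2=\infty$, a countable covering proves the claim.

*Step 3: convergence for $\alpha>2/5$.* Here $\sum\gamma_n^3<\infty$. By Lemma 3.6 and (3.3), applied from late times, almost surely $p_n\ge\delta_0/2$ for all large $n$. We may thus apply Lemma 3.1 to processes stopped on leaving this set. By (3.8), $r_n\to0$.

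Let $H(\psi)=\sqrt{\psi^2+\gamma}$ and $\Lambda=H(s)$. Measure $\phi$ from the nearest multiple of $\pi/2$. The next value of $\Lambda$ is then at most $H(\phi+\Delta\phi)$. We have $|H'|\le1$ and $H''\le\sqrt\gamma/H^2$. Since $|\Delta\phi|\le C\gamma$, the function $H$ changes by at most a factor of two over one step. So (3.7) gives

$$\mathcal D\Lambda\le C\gamma^2(\sqrt r+\gamma)+C\gamma^{5/2}\frac{s^2+r}{s^2+\gamma}\le C\gamma^{5/2}(1+x).$$

By (3.9), $\mathcal D(\Lambda+C_1K)\le C\gamma^{5/2}$ for a large constant $C_1$. This bound is summable and $K\to0$, so $s_n$ converges. Since $\Delta\phi\to0$ and the level sets of $s$ are discrete, $\phi_n$ converges. Hence $u_n$ converges, and Step 2 identifies the limit.

*Step 4: divergence for $\alpha\le2/5$.* By Step 2 and symmetry, it suffices to show that $u_n$ cannot eventually stay in $U=\{|\phi|<\varepsilon,\ r<\varepsilon^2\}$ for some $\varepsilon>0$. Let

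$$J=\int_0^\phi\arctan(\psi/\sqrt\gamma)\,d\psi.$$

This function does not decrease when $\gamma$ decreases. Its first derivative in $\phi$ is bounded, and its second is $\sqrt\gamma/(\phi^2+\gamma)$. By (3.7), in $U$,

$$\mathcal DJ\ge\gamma^{5/2}\big(c\min(1,x)-C\varepsilon(1+x^2)\big).$$

Set $\Phi=J+\varepsilon_1(K-\varepsilon_2K')$. By (3.9) and (3.10), with common constants $c,C$,

$$\gamma^{-5/2}\mathcal D\Phi\ge c\min(1,x)+\varepsilon_1\big(c-Cx+\varepsilon_2(cx^2-C)\big)-C\varepsilon(1+x^2).$$

For $M\ge1$ we have $x\le M\min(1,x)+x^2/M$. Choose $\varepsilon_2=c/(2C)$, then $M\ge1$ with $C/M\le c\varepsilon_2/2$, and then $\varepsilon_1=c/(CM)$. The right side is then at least

$$\tfrac12c\,\varepsilon_1(1+\varepsilon_2x^2)-C\varepsilon(1+x^2).$$

For small $\varepsilon$, this exceeds a positive constant. The process $\Phi$ is bounded above until the exit from $U$, and $\sum\gamma_n^{5/2}=\infty$. The argument of Step 2 finishes the proof. ∎

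## 4. Example

We solve one family of distributions exactly. Take $d=k$, and let the coordinates of $X=Y$ be independent and centered, with unit variance. Let $Y_2,\dots,Y_k$ be normal. Let $Y_1$ have a density and satisfy $\mathbb EY_1^4=3+\kappa$, with $\kappa>0$.

Let $\phi\in[0,\pi]$ be the angle between $w$ and $e_1$. Then $m=3+\kappa\cos^4\phi$ and

$$\mathbb E[\langle Y,w\rangle^2YY^T]=I+2ww^T+\kappa\cos^2\phi\;e_1e_1^T.$$

Put $a(\phi)=1+\kappa\sin^2\phi\cos^2\phi$. On functions of $\phi$,

$$2L=a\,\partial_\phi^2+\big((k-2)\cot\phi+2\iota\kappa\cos^3\phi\sin\phi\big)\partial_\phi.$$

The stationary law of $\phi$ is symmetric about $\pi/2$, so its probability flux vanishes. On $(0,\pi/2]$ its density is therefore proportional to

$$h(\phi)=\frac{\sqrt\kappa}{a(\phi)}\exp\Big(-\int_\phi^{\pi/2}\frac{(k-2)\cot\psi+2\iota\kappa\cos^3\psi\sin\psi}{a(\psi)}\,d\psi\Big).$$

**Proposition 4.1.** *Let $I_k=\int_0^{\pi/2}\sin^{k-2}t\,dt$. As $\kappa\to\infty$, the mean of $\langle w,e_1\rangle^2$ tends to*

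$$\frac12\ \text{ under }\nu_{\rm off},\qquad\frac{I_k}{I_k+\pi/2}\ \text{ under }\nu_K,\qquad0\ \text{ under }\nu_O.$$

*Proof.* Substitute $\phi=x/\sqrt\kappa$ on $(0,\pi/4]$ and $\phi=\pi/2-x/\sqrt\kappa$ on $[\pi/4,\pi/2]$. In both cases $h\,d\phi\le dx/(1+cx^2)$, so dominated convergence applies.

On the second interval the exponential tends to $1$ for both schemes. The mass tends to $\pi/2$ and concentrates at $\phi=\pi/2$.

On the first interval, for $\iota=0$, the integral in the exponent tends to

$$(k-2)\int_x^\infty\frac{dy}{y(1+y^2)}=\frac{k-2}2\log(1+x^{-2}).$$

So the mass tends to $\int_0^\infty x^{k-2}(1+x^2)^{-k/2}dx=I_k$ and concentrates at $\phi=0$. For $\iota=1$, the additional integrand tends to $2\cot\psi$, which is not integrable at $0$. By Fatou's lemma the exponential tends to $0$, and so does the mass.

Finally, $G$ has the law of $G_0+\sqrt\kappa\,Ne_1e_1^T$, where $G_0$ is a GOE matrix and $N$ is an independent standard normal variable. Its spectrum is a.s. simple. Its bottom eigenvector tends to $\pm e_1$ if $N<0$, and becomes orthogonal to $e_1$ if $N>0$. ∎

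For $k=2$ the first two limits agree, as Theorem 2.3 requires. For $k\ge3$ we have $0<I_k<\pi/2$, so the three limits are distinct. This proves Theorem 2.4 (3).

## 5. Conclusion

When the smallest eigenvalue is repeated, the second-order terms of an online scheme decide which eigenvector it returns. Table 1 summarizes the comparison.

| Scheme | Storage | Has the offline law for $k=2$ | Limit in Proposition 4.1, $k=2$ | Limit in Proposition 4.1, $k=3$ |
|---|---|---|---|---|
| Offline PCA | $O(d^2)$ | by definition | $1/2$ | $1/2$ |
| Krasulina | $O(d)$ | always | $1/2$ | $2/(2+\pi)$ |
| Oja | $O(d)$ | only for isotropic fourth moments | $0$ | $0$ |

*Table 1. Limit laws at a repeated eigenvalue, under (A1)–(A3).*

Three questions remain open.

1. The offline law satisfies $\int\langle w,e\rangle^2d\nu_{\rm off}\le1/2$ for every unit vector $e$, because $G$ and $-G$ have the same law. The same bound holds for $\nu_K$ when $k=2$, and it fails for $\nu_O$. Does it hold for $\nu_K$ for every $k$?
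2. We have not determined whether $u_n$ has a limit law in Theorem 2.5 (2), nor the critical exponents for reducible data with $k\ge3$.
3. The constants in (2.2) come from compactness. Their dependence on $d$, $k$ and $g$ would matter for large noise subspaces.
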